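# Prediction by the coupling Markov chain on a concept lattice is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

The VKF method of knowledge extraction generates random formal concepts by a coupling Markov chain and predicts a test object positively when it contains one of their intents. Vinogradov obtained a polynomial bound on its average running time for contexts enriched by the negations of all attributes. We determine the worst-case complexity of the method without this enrichment. For reduced contexts with $N$ objects and attributes in total, and with no counterexamples, it is PSPACE-complete to decide whether a generated concept predicts a given test object with probability at least $1-N^{-c}$ or at most $2^{-N^c}$. Here $c>0$ is an absolute constant. Hence, unless BPP = PSPACE, no polynomial-time randomized algorithm reproduces the predictions of the method on all contexts. It is also PSPACE-hard to estimate the mean length of a trajectory within a factor $2^{N^c}$.

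**Keywords**

concept lattice, VKF method, monotone coupling, random sampling, PSPACE-completeness

## 1. Introduction

In the JSM-method of V.K. Finn [1], hypotheses about the causes of a property are similarities of training examples. S.O. Kuznetsov expressed the method in terms of Formal Concept Analysis (FCA) [2]. He proved that counting concepts and hypotheses is #P-complete, and that several decision problems on hypotheses and classification are NP-complete [3].

The VKF method of D.V. Vinogradov [4] replaces the enumeration of concepts by sampling. Two random walks start at the bottom and the top of the concept lattice and make the same random moves. The concept at which they meet becomes a hypothesis. Polynomially many hypotheses suffice to predict all test objects that a single hypothesis predicts with non-negligible probability [5].

The remaining cost is that of generating one concept. After the cases of Boolean algebras and linear orders [6], Vinogradov [7] bounded it by a polynomial for dichotomized contexts, in which every attribute is accompanied by its negation, with at least as many objects as attributes. He left the general case open.

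Long trajectories alone would not show that the method is intractable, since another algorithm might produce the same distribution, or at least the same predictions. We prove that in the worst case this is impossible unless BPP = PSPACE. Determining the prediction is PSPACE-complete even when it is promised to be almost deterministic (Theorem 2). The mean length of a trajectory is PSPACE-hard to estimate within a factor $2^{N^c}$ (Theorem 3). Both results hold for reduced contexts, where the chain depends only on the lattice.

For comparison, Markov chains that sample concepts from a prescribed distribution were studied in [8]. Approximate counting of concepts is as hard as approximate #SAT [9], but almost uniform concepts can be generated in polynomial time with an NP oracle [10]. Our result shows that such an oracle does not suffice for the VKF distribution unless PSPACE collapses to the polynomial hierarchy.

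The closest published hardness results that we know concern other dynamics. Bhatnagar, Bogdanov and Mossel [11] proved PSPACE-completeness of convergence testing for chains given by arbitrary circuits. Goles, Montealegre, Salo and Törmä [12] proved it for prediction in majority networks with a prescribed initial state and update schedule. Our chain offers no choice of initial state or schedule. Every step is a join or a meet with a random generator, and a short sequence of steps can erase all stored information.

We therefore let the equilibrium of the chain evaluate a quantified Boolean formula, with separate time scales for the quantifiers. The proof borrows dual-rail encoding from monotone circuit complexity [13], hierarchies of rare transitions from Freidlin–Wentzell theory [14], and redundant storage from von Neumann [15]. Stored bits are repaired by two-sample voting, as studied in [16].

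## 2. Background

### 2.1. Contexts, concepts and conflicts

A **context** $K=(G,M,I)$ consists of finite sets of objects and attributes and a relation $I\subseteq G\times M$. For $A\subseteq G$, let $A'$ be the set of attributes shared by all objects of $A$, and define $B'$ dually for $B\subseteq M$. A **concept** is a pair $(A,B)$ with $A'=B$ and $B'=A$. Its **extent** is $A$ and its **intent** is $B$. Ordered by extents, the concepts form a lattice with bottom $\bot$ and top $\top$.

We call the elements of $G\sqcup M$ **vertices** and put $N=|G|+|M|$. Objects form **side** 1 and attributes form side 0. To **pick** a vertex is to apply the corresponding order-preserving operation

$$CbO((A,B),g)=((A\cup\{g\})'',B\cap\{g\}'),\qquad CbO((A,B),m)=(A\cap\{m\}',(B\cup\{m\})'').$$

An object and an attribute **conflict** if they are not related by $I$. In a concept $(A,B)$, the vertices of $A\sqcup B$ are **on** and the others are **off**. The definitions then read as follows.

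- **(C1)** Concepts are exactly the states in which a vertex is on if and only if no vertex in conflict with it is on.
- **(C2)** Picking $v$ switches $v$ on and switches off the vertices in conflict with $v$. Nothing else is switched off, and only vertices on the side of $v$ can be switched on.

A context is **reduced** if the conflict set of no vertex is a union, possibly empty, of conflict sets of other vertices. Every context has a reduced subcontext, computable in polynomial time, with one object for each join-irreducible concept and one attribute for each meet-irreducible concept [2]. We call it the **core**. A concept is determined by its core objects, and also by its core attributes.

### 2.2. The coupling chain and its predictions

> **Data:** context $(G,M,I)$
> **Result:** a random concept
> $X:=\bot$; $Y:=\top$;
> **while** $X\ne Y$ **do**
> &emsp;choose $v\in G\sqcup M$ uniformly at random;
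> &emsp;$X:=CbO(X,v)$; $Y:=CbO(Y,v)$;
> **end**
> **return** $X$
>
> **Algorithm 1:** The coupling chain of [4, 7]

Let $T=T(K)$ be the number of iterations. A single component, run forever, is called the **walk**. By monotonicity, all walks driven by the same picks agree from time $T$ on. Picking all attributes in succession leads to $\bot$. Hence $T$ has finite mean, and the walk has a unique stationary distribution $\pi$. The output of Algorithm 1 need not have distribution $\pi$.

A **test object** is a set $o\subseteq M$. Its **importance** is

$$\operatorname{imp}(o)=\mathbb P[\text{the intent returned by Algorithm 1 is contained in }o].$$

In the absence of counterexamples, the VKF method generates $r$ independent concepts and predicts $o$ positively if it contains one of their intents. This happens with probability $1-(1-\operatorname{imp}(o))^r$.

As an intermediate device we use **weighted** contexts, whose vertices are picked proportionally to positive integer weights. We also use Wald's identity and these standard facts about finite Markov chains (see [17]).

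- **(M1)** Under a stationary distribution $\mu$, the probability flows into and out of a set $D$ are equal. This flow times the mean duration of a stay in $D$ is at most $\mu(D)$.
- **(M2)** If $D$ is reached almost surely from every state, the chain observed only in $D$, called its **trace**, has stationary distribution $\mu(\cdot\mid D)$.
- **(M3)** If $\tau\ge1$ is a stopping time of finite mean and $X_\tau$ is distributed as $X_0$, then the normalized mean occupation measure of $X_0,\dots,X_{\tau-1}$ is stationary.
- **(M4)** If a function with values in $[0,\Phi]$ decreases on average by at least $\gamma>0$ at each step before a stopping time, then that time has mean at most $\Phi/\gamma$.

Deciding a closed quantified Boolean formula with a CNF matrix is PSPACE-complete [18]. Probabilistic polynomial space, without a time bound, equals PSPACE [19].

## 3. Technical Tools

### 3.1. Cell systems that evaluate formulas

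A **cell system** has $n$ binary cells, whose values form a **configuration** $y\in\{0,1\}^n$. For each cell $b$ and each $\sigma\in\{0,1\}$ there is a **move** $e=(b,\sigma)$. It has an integer **exponent** $a_e\ge1$ and a family of **clauses**, which are nonempty sets of cells other than $b$. The move is **enabled** at $y$ if each of its clauses contains a cell of value $\sigma$. A move without clauses is **unconditional**.

The **size** $s$ of the system is the total number of clauses plus $13\sum_e a_e$. Put $a_{\min}=\min_e a_e$.

Let $Q$ be a transition matrix on configurations. Write $Q_b(y)$ for the probability that a step from $y$ changes cell $b$, and $y^b$ for $y$ with only that cell changed. For $0<\theta<1$, we call $Q$ a **$\theta$-realization** if, for all $y$ and $b$, the move $e=(b,1-y_b)$ satisfies

$$\begin{aligned}
\theta^{a_e+1}\le Q(y,y^b)\le Q_b(y)&\le\theta^{a_e-1}&&\text{if $e$ is enabled at $y$},\\
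Q_b(y)&\le\theta^{a_e+a_{\min}-1}&&\text{otherwise}.
\end{aligned}\tag{1}$$

A system is **$h$-separated** if all exponents are at least $h$, and the cells are ordered from fast to slow so that each exponent of a slower cell exceeds each exponent of a faster cell by at least $h$.

For $e=(b,\sigma)$ put $\bar e=(b,1-\sigma)$. Let $U_e$ be the event that $e$ is enabled and $y_b\ne\sigma$.

**Lemma 1.** *Let $\mu$ be stationary for a $\theta$-realization of an $h$-separated system, where $\theta\le1/n$. If $e=(b,\sigma)$ and the event $C$ is determined by cells slower than $b$, then*

$$\mu(C\cap U_e)\le\theta^{a_{\bar e}-a_e-2}\bigl(\mu(C\cap U_{\bar e})+\theta^{h-1}\bigr).$$

*Proof.* The flow out of $C\cap\{y_b\ne\sigma\}$ is at least $\theta^{a_e+1}\mu(C\cap U_e)$. A step into this set either changes $b$ from a configuration in $C\cap U_{\bar e}$, or performs $\bar e$ while it is disabled, or changes a slower cell. So the incoming flow is at most

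$$\theta^{a_{\bar e}-1}\mu(C\cap U_{\bar e})+n\theta^{a_{\bar e}+h-1}.$$

Apply (M1). □

**Proposition 1.** *From a closed quantified CNF formula $\Psi$ and an integer $k\ge1$ one can construct, in time polynomial in $|\Psi|$ and $k$, an integer $h>41k$ and an $h$-separated system of polynomial size with $k$ designated output cells. Every cell has an unconditional move, and the following holds.*

*Append slower cells, possibly none, keeping the system $h$-separated. Let $n$ be the total number of cells and $\theta\le1/(1000n)$. Let $\mu$ be stationary for a $\theta$-realization, and let $C$ be determined by the appended cells. Then for any $j$ outputs,*

$$\mu(C,\ \text{all these $j$ outputs differ from the truth value of }\Psi)\le\theta^{41j}\mu(C)+\theta^{41k}.\tag{2}$$

*Proof.* Let $\Psi$ have $d$ variables, numbered from the outermost quantifier. We may assume that no clause is empty and that the last quantifier is existential. Put $\sigma_l=1$ if quantifier $l$ is existential, and $\sigma_l=0$ otherwise.

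In the matrix of $\Psi$, replace variable $l$ and its negation by two separate variables $u_l$ and $\bar u_l$. This gives a monotone CNF $F_d$. Define monotone functions

$$F_{l-1}(\cdot)=\begin{cases}F_l(\cdot,1,0)\vee F_l(\cdot,0,1),&\sigma_l=1,\\ F_l(\cdot,1,0)\wedge F_l(\cdot,0,1),&\sigma_l=0.\end{cases}$$

The constant $F_0$ is the truth value of $\Psi$.

*The system.* Level $l$ consists of two **source** cells $u_l,\bar u_l$ and several **samplers**. Level 1 has $k$ samplers, which are the outputs. Every other level has nine. Put $Y_d=F_d$. For $1\le l<d$, let $Y_l$ be the majority value of the samplers of level $l+1$.

From slow to fast, list the samplers of level 1, its sources, the samplers of level 2, its sources, and so on. Put $h=200d+41k$. The $i$-th fastest cell, if it belongs to level $l$, has these moves.

| cell | move to $\sigma_l$ | move to $1-\sigma_l$ |
|---|---|---|
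| source | exponent $2hi+100$, unconditional | exponent $2hi$, unconditional |
| sampler | exponent $2hi$, enabled iff $Y_l=\sigma_l$ | exponent $2hi+150$, unconditional |

For $l=d$, the condition is expressed by the clauses of $F_d$. For $l<d$, it is expressed by all five-element sets of samplers of level $l+1$. The system is $h$-separated.

*The induction.* Put $\epsilon_l=\theta^{h-1-154(d-l)}$. We show for $l=d,\dots,1$ that

$$\mu(C,Y_l\ne F_l)\le\theta^{200}\mu(C)+\epsilon_l\tag{3}$$

whenever $C$ is determined by the appended cells and the levels up to $l$. This is trivial for $l=d$. Assume it for $l$. We take $\sigma_l=1$, since the other case is obtained by exchanging 0 and 1 throughout.

Let $u$ be a source of level $l$, and let $C$ be determined by slower cells. Lemma 1, applied to both moves of $u$, gives

$$\theta^{103}\mu(C)-\epsilon_l\le\mu(C,u=1)\le\theta^{98}\mu(C)+\epsilon_l.\tag{4}$$

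Now let $C$ be determined by cells slower than both sources. If $F_{l-1}=0$ on $C$, then by monotonicity $F_l=1$ requires $u_l=\bar u_l=1$. Using (4) twice and then (3), we get

$$\mu(C,Y_l=1)\le\theta^{195}\mu(C)+3\epsilon_l.\tag{5}$$

If $F_{l-1}=1$ on $C$, split $C$ according to the value of $F_l(\cdot,1,0)$. On one part $u_l=1$ implies $F_l=1$, and on the other $\bar u_l=1$ does. So (4) and (3) give

$$\mu(C,Y_l=1)\ge\theta^{104}\mu(C)-3\epsilon_l.\tag{6}$$

Next let $b$ be a sampler of level $l$, and let $C$ be determined by cells slower than $b$. If $F_{l-1}=0$ on $C$, Lemma 1 and (5) yield

$$\mu(C,y_b=1)\le\theta^{-152}\bigl(\mu(C,Y_l=1)+\epsilon_l\bigr)\le\theta^{43}\mu(C)+4\theta^{-152}\epsilon_l.$$

If $F_{l-1}=1$ on $C$, then (6) for $C\cap\{y_b=0\}$ and Lemma 1 yield

$$\theta^{104}\mu(C,y_b=0)-3\epsilon_l\le\mu(C,y_b=0,Y_l=1)\le\theta^{148}(\mu(C)+\epsilon_l).$$

Splitting a general $C$ by the value of $F_{l-1}$, we obtain

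$$\mu(C,y_b\ne F_{l-1})\le\theta^{41}\mu(C)+\theta^{-153}\epsilon_l.$$

Apply this successively to $j$ samplers of level $l$, beginning with the fastest. For $C$ determined by cells slower than level $l$, we get

$$\mu(C,\ \text{these $j$ samplers all differ from }F_{l-1})\le\theta^{41j}\mu(C)+j\theta^{-153}\epsilon_l.\tag{7}$$

If $l\ge2$, a wrong majority requires five wrong samplers. Summing (7) over the 126 choices proves (3) for $l-1$. If $l=1$, then (7) implies (2), because $j\theta^{-153}\epsilon_1\le\epsilon_0\le\theta^{41k}$. □

### 3.2. A context that executes rules

We now realize an arbitrary cell system by the walk on a weighted context. Fix a system of size $s$ and an integer $R\ge\max(R_0,s^8)$. The absolute constant $R_0$ is chosen large enough for the numerical inequalities below, which use only $n\le s\le R^{1/8}$. Put

$$\lambda=\frac1{R^3+2},\qquad\theta=\lambda^{13}\le R^{-39}.$$

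**Bits.** A cell $b$ is stored in a **block** of bits $(b,1),\dots,(b,R)$. For an assignment $x$ of the bits, let $x^j$ be the configuration $(x_{b,j})_b$. Each move $e=(b,\sigma)$ also has a **trigger** of $13a_e$ further bits. The trigger **fires** if all its bits equal $\sigma$, and is **at rest** if none does.

**Rules.** A rule has a sign $\sigma$, a target bit, and a list of clauses, which are sets of bits. Applying it sets the target to $\sigma$ if every clause contains a bit of value $\sigma$, and otherwise does nothing. For every move $e=(b,\sigma)$ and every $(i,j,j')\in\{1,\dots,R\}^3$, we introduce two rules of sign $\sigma$ with target $(b,i)$.

- The **repair rule** has the clauses $\{(b,j)\}$ and $\{(b,j')\}$.
- The **write rule** has a singleton clause for each trigger bit of $e$, and the clauses $\kappa\times\{j\}$ and $\kappa\times\{j'\}$ for each clause $\kappa$ of $e$.

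There are $4nR^3$ rules.

**Vertices.** Each vertex has a set of bits called its **support**.

| vertex | one for each | side | support | weight |
|---|---|---|---|---|
| literal $\langle\xi,\sigma\rangle$ | bit $\xi$ and value $\sigma$ | $\sigma$ | $\{\xi\}$ | $1$ |
| clock | rule, of sign $\sigma$ and target $\xi$ | $\sigma$ | $\{\xi\}$ | $R^{11}$ |
| guard | clause $\kappa$ of such a rule | $1-\sigma$ | $\kappa\cup\{\xi\}$ | $1$ |
| eraser $z_\sigma$ | value $\sigma$ | $\sigma$ | $\emptyset$ | $R^{22}$ |

Vertices on opposite sides conflict when their supports intersect, except that a clock does not conflict with the guards of its own rule. In addition, each eraser conflicts with all clocks on the opposite side. There are no other conflicts.

This context has at most $20sR^3\le R^4$ vertices and total weight at most $3R^{22}$. Every support contains at most two bits of any block.

**Example 1.** For the single rule "if $x_1=1$, set $x_2:=1$", the construction gives the following context.

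| | $\langle1,0\rangle$ | $\langle2,0\rangle$ | guard | $z_0$ |
|---|---|---|---|---|
| $\langle1,1\rangle$ | 0 | 1 | 0 | 1 |
| $\langle2,1\rangle$ | 1 | 0 | 0 | 1 |
| clock | 1 | 0 | 1 | 0 |
| $z_1$ | 1 | 1 | 1 | 1 |

Picking the clock removes $\langle2,0\rangle$ from the intent. The object $\langle2,1\rangle$ then enters the extent unless the guard is on, which is the case when $x_1=x_2=0$. Picking $z_0$ removes the clock again.

For an assignment $x$, let $[x]$ be the following state. All clocks are off, and any other vertex of side $\sigma$ is on exactly when $x\equiv\sigma$ on its support. By (C1), this is a concept.

Conversely, every concept with all clocks off has this form. To see this, let $x$ be the indicator of the union of the supports of its objects. By (C1), its intent consists of the non-clock attributes supported on zeros of $x$. Their supports cover all the zeros, so its extent is as described.

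Divide the sequence of picks into **rounds**. The opening part of a round ends with its first non-eraser pick. The closing part continues until $z_1$ is immediately followed by $z_0$. The rounds are independent and identically distributed. Each ends with both erasers on, hence in a concept $[x]$.

Let $J$ be the number of non-eraser picks in a round. The round is **proper** if $J=1$ and that pick is a clock.

**Lemma 2.** *Consider a round starting at $[x]$.*

1. *If it is proper, it applies the rule of its clock to $x$. Conditionally on being proper, this rule is uniformly distributed.*
2. *In every case it changes at most $2J$ bits of each block.*
3. *$\mathbb P[\text{improper}]\le6R^{-7}$ and $\mathbb E[4^J;\text{improper}]\le164R^{-7}$.*
4. *Its opening part has mean length between $R^7$ and $R^{12}$. Its closing part has mean length at most 10.*

*Proof.* (1) The initial eraser picks change nothing. Suppose that the clock has sign 1 and target $\xi$; the other sign is dual. Let $D$ be the union of the supports of the attributes that remain on after the clock is picked.

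Apart from $\xi$, the set $D$ consists of the zeros of $x$. It contains $\xi$ exactly when a guard of this rule was on, that is, when $x_\xi=0$ and some clause is unsatisfied. So $D$ is the zero set of the assignment produced by the rule. By (C1), the object literals of all bits outside $D$ are now on. Later eraser picks switch off only clocks, so the round ends at that assignment. Uniformity holds because all clocks have equal weight.

(2) By (C2), the literal $\langle\xi,x_\xi\rangle$ stays on unless some picked vertex has $\xi$ in its support.

(3, 4) A pick is a non-eraser with probability $\zeta\in[R^{-12},R^{-7}/2]$, and the opening part has mean length $1/\zeta$. Two successive picks are $z_1,z_0$ with probability at least $1/5$. So the closing part has mean length at most 10, and it contains a non-eraser with probability $\chi\le10\zeta\le5R^{-7}$.

The closing part starts afresh after each non-eraser, so $\mathbb P[J>j]=\chi^j$. The first non-eraser fails to be a clock with probability at most $R^4/R^{11}$. Thus the two quantities in (3) are at most $R^{-7}+\chi$ and $4R^{-7}+\sum_{j\ge2}4^j\chi^{j-1}\le4R^{-7}+32\chi$. □

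### 3.3. Realization of a cell system

In this subsection time is counted in rounds, unless picks are mentioned. Put

$$L=R^5,\qquad S=R^{16},\qquad H=R^{18},\qquad\delta=\frac1{20n^2},\qquad\eta=2^{-\sqrt R}.$$

A concept $[x]$ is **clean** if every block is constant and every trigger is at rest. We identify clean concepts with configurations of the cell system.

**Lemma 3.** *If all triggers start at rest, the trigger of $e$ fires at a given time with probability at most $\theta^{a_e}$. The triggers of two different moves $e,e'$ fire at two given times, equal or not, with probability at most $\theta^{a_e+a_{e'}}$.*

*From any start $[x]$, there is an event of probability at least $1-s\exp(-R)$ conditionally on which the trigger bits at time $S$ are independent, and each trigger bit of a move $(b,\sigma)$ equals $\sigma$ with probability $\lambda$.*

*Proof.* Let $\xi$ be a trigger bit of $(b,\sigma)$. Its **group** is the set of vertices whose support contains $\xi$. It consists of two literals and $R^3$ guards, all of weight 1. Different groups are disjoint.

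The literal $\langle\xi,\sigma\rangle$ conflicts exactly with the rest of its group, and $\langle\xi,1-\sigma\rangle$ conflicts only with $\langle\xi,\sigma\rangle$. By (C1) and (C2), the bit keeps its initial value until its group is picked. Afterwards it equals $\sigma$ exactly when the latest pick from the group was $\langle\xi,\sigma\rangle$.

Condition on the sequence of picks in which every member of a group is replaced by the name of the group. This determines the division into rounds. The hidden identities remain independent and uniform within their groups. This proves the upper bounds, and also the conditional law given that all groups have been picked by time $S$.

A round picks from a given group with probability at least $R^{-15}$. So some group is missed for $S$ rounds with probability at most $s\exp(-R)$. □

If the trigger of $e$ fires, let $q_e$ be the fraction of indices $j$ for which $e$ is enabled at $x^j$. Otherwise put $q_e=0$.

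Fix a block $b$ and a value $\sigma$. Let $D$ be the number of bits of the block that differ from $\sigma$, and put $p=D/R$. By Lemma 2, in a proper round

$$\mathbb P[D\to D+1]=\frac{(1-p)\bigl(p^2+q_{(b,1-\sigma)}^2\bigr)}{4n},\qquad
\mathbb P[D\to D-1]=\frac{p\bigl((1-p)^2+q_{(b,\sigma)}^2\bigr)}{4n}.\tag{8}$$

**Lemma 4.** *From any start $[x]$, the concept at time $S+L$ is clean with probability at least $1-1/R$.*

*Proof.* Except with probability $s\exp(-R)+s\lambda+6R^{-2}$, all triggers are at rest at time $S$ and the next $L$ rounds are proper. Condition on this. Proper rounds do not change triggers, so all $q_e$ vanish and constant blocks remain constant.

By (8), the mean increment of $D(R-D)$ for a nonconstant block is

$$-\frac{p(1-p)}{4n}\bigl(R(1-2p)^2+1\bigr)\le-\frac1{8nR}.$$

The sum of $D(R-D)$ over all blocks is at most $nR^2/4$. By (M4) and Markov's inequality, some block is still nonconstant after $L$ rounds with probability at most $2n^2R^{-2}$. The errors add up to less than $1/R$. □

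Suppose that block $b$ starts with constant value $\sigma$. We say that it **breaks** if $D\ge\delta R$ at some time $t\le H$, although $q_{(b,1-\sigma)}\le n\delta$ at all times before $t$.

**Lemma 5.** *Whatever the initial values of the other bits, the block breaks with probability at most $\eta$.*

*Proof.* Stop the process when $D\ge\delta R$ or $q_{(b,1-\sigma)}>n\delta$, and consider $2^D$ before stopping. If $p\ge\delta/2$, then by (8) its mean relative increment in a proper round is at most

$$\frac1{4n}\Bigl(2n^2\delta^2-\frac\delta4(1-\delta)^2\Bigr)\le-\frac\delta{32n}.$$

Improper rounds contribute at most $164R^{-7}$ by Lemma 2, so the overall mean increment is negative. If $p<\delta/2$, the mean increment of $2^D$ is at most $2\cdot2^{\delta R/2}$.

Hence the stopped process has mean at most $3H2^{\delta R/2}$ at time $H$. The block therefore breaks with probability at most $3H2^{-\delta R/2}$. This is at most $\eta$, because $\delta R\ge R^{3/4}/20$. □

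**Theorem 1.** *Observe the walk on the weighted context of Section 3.2 at the ends of rounds, and let $Q$ be the trace of this chain on the clean concepts. Then:*

1. *$Q$ is a $\theta$-realization of the cell system.*
2. *$Q$ has a stationary distribution $\mu$ within total variation distance $2/R$ of $\pi$.*
3. *From any concept, the mean number of picks until a round ends in a clean concept is at most $R^{29}$.*

*Proof.* (1) Start from a clean concept $y$. Fix $b$ and put $e=(b,\sigma)$ with $\sigma=1-y_b$. Call a block **displaced** when at least $\delta R$ of its bits differ from their initial value.

Let $\mathcal B$ be the event that some block breaks or that no clean concept occurs during $[S+L,H]$. Lemma 5, and Lemma 4 applied to $R$ consecutive intervals, give $\mathbb P[\mathcal B]\le(n+1)\eta$. We will use

$$(n+2)\eta\le\lambda^{2s}\le\theta^{a_e+a_{\min}},\qquad 2nH^2\le R^{37}.\tag{9}$$

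*Upper bounds.* Suppose that $\mathcal B$ does not occur and that the first return to a clean concept changes $b$. Then $q_e>n\delta$ at some time before block $b$ is first displaced. In particular, the trigger of $e$ fires by time $H$. By Lemma 3,

$$Q_b(y)\le H\theta^{a_e}+(n+1)\eta\le\theta^{a_e-1}.$$

If $e$ is disabled at $y$, then $q_e>n\delta$ means that $x^j\ne y$ for more than $n\delta R$ indices $j$. So another block is already displaced. It has not broken, hence one of its triggers has also fired. Therefore

$$Q_b(y)\le2nH^2\theta^{a_e+a_{\min}}+(n+1)\eta\le\theta^{a_e+a_{\min}-1}.$$

*Lower bound.* Let $e$ be enabled at $y$. With probability at least $\theta^{a_e}/4$, its trigger fires at time $S$ and the next $L$ rounds are proper. Condition on this, and let $D$ count the bits of block $b$ different from $\sigma$. Consider the three conditions

$$D>0,\qquad\text{the trigger of $\bar e$ does not fire},\qquad\text{no block other than $b$ is displaced}.$$

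While all three hold during these rounds, $q_e\ge1-n\delta\ge0.95$. By (8), the mean increment of $D$ is then at most

$$\frac p{4n}\bigl(p(1-p)-0.9\bigr)\le-\frac1{8nR}.$$

By (M4) and Markov's inequality, one of the conditions fails during $[S,S+L]$ with conditional probability at least $1/2$. We have thus described an event of probability at least $\theta^{a_e}/8$.

Remove from it the following events:

- $\mathcal B$;
- the trigger of $e$ and some other trigger both fire by time $H$;
- block $b$ breaks, with time counted from the first moment at which it is constantly $\sigma$.

Their probabilities total at most $(n+2)\eta+2nH^2\theta^{a_e+1}$. By (9), what remains has probability at least $\theta^{a_e}/16$.

On the remaining event no other trigger fires, so no other block is displaced up to time $H$. The condition that fails must therefore be $D>0$. After $D$ first reaches 0, it stays below $\delta R$ up to time $H$. Hence every clean concept visited by time $H$ is $y$ or $y^b$, and $y^b$ is visited.

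So one of the first $H$ steps of the trace is $y\to y^b$. This gives $H\,Q(y,y^b)\ge\theta^{a_e}/16$, which completes the proof of (1).

(2) Let $\pi'$ be stationary for the chain of rounds. By Lemma 4, it gives the clean concepts mass at least $1-1/R$. By (M2), its conditional distribution $\mu$ on them is stationary for $Q$.

By (M3), $\pi$ is the normalized occupation measure of one round started from $\pi'$. Before each pick of the opening part, the walk is still in its initial state. Lemma 2(4) therefore bounds the distance between $\pi$ and $\pi'$ by $10R^{-7}$.

(3) By Lemma 4, the mean number of rounds is at most $1+2(S+L)$. Apply Lemma 2(4) and Wald's identity. □

### 3.4. Removal of weights

**Lemma 6.** *From a weighted context $K$ of total weight $w$ one can construct, in time polynomial in $w$, a reduced unweighted context $\hat K$ with at most $2w$ vertices that contains the core of $K$. It has the following properties.*

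1. *Every concept $Z$ of $\hat K$ agrees on the core of $K$ with a unique concept $\psi(Z)$ of $K$. The map $\psi$ preserves $\bot$ and $\top$, and maps the walk on $\hat K$ to the weighted walk on $K$ with independent idle steps inserted.*
2. *$\mathbb ET(K)\le\mathbb ET(\hat K)\le2\,\mathbb ET(K)+2w^2$.*

*Proof.* Replace every vertex by as many copies as its weight, with inherited conflicts. Identify each core vertex with one of its copies. Give every other copy a **tag**: a new vertex on the opposite side that conflicts only with that copy.

We check that $\hat K$ is reduced.

- The conflict set of a tagged copy contains its tag, which lies in no other conflict set.
- The conflict set of a tag is a single tagged copy. Every other vertex in conflict with that copy also conflicts with a core vertex.
- The conflict set of a core vertex contains no tags. A representation of it as a union could therefore use only conflict sets of core vertices and of tags. Restricting such a representation to the core would contradict the fact that the core is reduced.

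(1) Work in the lattice of $K$. Let $\alpha$ be the join of the concepts generated by the object copies that are on in $Z$. Let $\beta$ be the meet of the concepts generated by the attribute copies that are on. Then $\alpha\le\beta$.

By (C1), a core object is on exactly when its concept is below $\beta$, and a core attribute is on exactly when its concept is above $\alpha$. Core objects are join-dense, so $\alpha=\beta$. This concept is $\psi(Z)$, and clearly $\psi$ preserves $\bot$ and $\top$.

Picking an attribute switches off precisely the core objects in conflict with it, and switches no object on. The dual statement holds for objects. Hence a copy acts on $\psi(Z)$ as its original does, and a tag acts trivially.

(2) The lower bound follows from (1). At least half of the vertices are copies, so the images of the two walks meet in mean time at most $2\,\mathbb ET(K)$.

A tagged copy is on exactly when its tag is off, and the tag is switched off only by a pick of the copy. So once the tag has been picked, the state of this pair is determined by the sequence of picks. The two walks therefore coincide as soon as their images coincide and every tag has been picked. Picking all tags takes at most $w\cdot2w$ steps on average. □

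For the context of Section 3.2, every bit $\xi$ is **read** by a core attribute, meaning one that is off in $[x]$ exactly when $x_\xi=1$. Indeed, some core attribute distinguishes the all-one assignment from the assignment whose only zero is $\xi$. It must be a non-clock with support $\{\xi\}$.

## 4. Main result

Theorem 1 describes the stationary distribution, whereas Algorithm 1 stops at a random time. The next lemma lets us postpone that time.

**Lemma 7.** *In the weighted context of Theorem 1, start two walks at clean concepts that differ in cell $b$, and drive them by the picks of Algorithm 1. If $T\le t$, then one of their traces changes $b$ during its first $t$ steps.*

*Proof.* The walks agree from pick $t$ on. Consider the first end of a round, at or after this pick, at which their common state is clean. Each trace has made at most $t$ steps by then, and they now agree in cell $b$. □

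**Theorem 2.** *There is a constant $c>0$ for which the following promise problem is PSPACE-complete under polynomial-time many-one reductions. Given a reduced context with $N^c\ge4$ and a test object $o$, decide whether*

$$\operatorname{imp}(o)\ge1-N^{-c}\qquad\text{or}\qquad\operatorname{imp}(o)\le2^{-N^c}.$$

*The same holds if importance is defined by the stationary distribution $\pi$ instead of the output of Algorithm 1.*

*Proof.* Algorithm 1 uses polynomial space and stops almost surely, so the problem is in PSPACE. For the stationary version, run the walk for $N^{N+2}$ steps using a binary counter. Any $N$ consecutive picks send all concepts to $\bot$ with probability at least $N^{-N}$, so the resulting distribution is within $\exp(-N)$ of $\pi$.

For hardness, let $\Psi$ be a closed quantified CNF formula. Put $k=|\Psi|$, padding $\Psi$ so that $k$ exceeds a sufficiently large constant.

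*The computing context.* Apply Proposition 1 with a single output. Realize the system by Theorem 1 with $R=\max(R_0,s^8,12k^2)$, and remove the weights by Lemma 6. This gives a reduced context $K_1$ with polynomially many vertices, say $N_1$.

Choose a core attribute $m_1$ that reads a bit of the output block. The map $\psi$ carries the stationary distribution of $K_1$ to that of the weighted context. By (2) and Theorem 1(2), the stationary probability that $m_1$ is off is at least $1-\epsilon$ if $\Psi$ is true, and at most $\epsilon$ if it is false, where

$$\epsilon=\frac2R+2\theta^{41}\le\frac1{4k^2}.$$

*The delaying context.* Take a system with one cell and two unconditional moves, both of exponent $a=N_1+4k+2$. Apply Theorem 1 with the least admissible $R$, and then Lemma 6. This gives a reduced context $K_0$ of polynomial size. Write $N_0$ for its number of vertices and $\theta_0$ for its parameter. The bounds on size and weight give $2N_0\theta_0\le1$ and $\theta_0\le1/3$. By (1), Lemma 7 and Lemma 6(1),

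$$\mathbb P[T(K_0)\le t]\le2t\,\theta_0^{a-1}.\tag{10}$$

*The sum.* Let $K_1,\dots,K_k$ be copies of the computing context, with distinguished attributes $m_1,\dots,m_k$. Let $K$ be the disjoint union of $K_0,K_1,\dots,K_k$, with no conflicts between different components. It is reduced, and its concepts are tuples of concepts of the components. Put

$$o=M\setminus\{m_1,\dots,m_k\}.$$

Pick each vertex at the times of an independent Poisson process of rate 1. This changes neither the output distribution nor $\pi$, and it makes the components independent. Let $T_j$ be the time at which the two walks meet in $K_j$. The algorithm stops at time $\max_jT_j$.

In a unit interval, all attributes and no objects of $K_j$, $j\ge1$, are picked with probability at least $3^{-N_1}$. This makes its two walks meet. For $t_0=4k\,3^{N_1}$ we therefore have

$$\mathbb P[T_j>t_0]\le\exp(-4k).$$

The number of picks in $K_0$ by time $t_0$ has mean $N_0t_0$ and is independent of their identities. So (10) gives

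$$\mathbb P[T_0\le t_0]\le2N_0t_0\,\theta_0^{a-1}\le4k\,3^{-4k}.$$

Thus $T_1,\dots,T_k\le t_0<T_0$, except with probability at most $4^{-k}$.

In each computing component, run one more walk with the same picks, started independently from its stationary distribution. These walks are independent of $T_0$. Their states at time $T_0$ are therefore independent and stationary. Outside the exceptional event, they are the corresponding components of the output.

The output intent is contained in $o$ exactly when all of $m_1,\dots,m_k$ are off. Consequently,

$$\begin{aligned}
\Psi\text{ true}&\ \Longrightarrow\ \operatorname{imp}(o)\ge1-k\epsilon-4^{-k}\ge1-1/k,\\
\Psi\text{ false}&\ \Longrightarrow\ \operatorname{imp}(o)\le\epsilon^k+4^{-k}\le2^{-k}.
\end{aligned}$$

The same bounds hold for $\pi$, which is the product of the stationary distributions of the components. The construction takes polynomial time, and $k\le N\le k^{1/c}$ for an absolute constant $c>0$. □

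**Corollary 1.** *Unless BPP = PSPACE, no randomized polynomial-time algorithm does either of the following for all reduced contexts.*

1. *Sample within a fixed total variation distance smaller than $1/2$ of the output distribution of Algorithm 1, or of $\pi$.*
2. *Return, with probability at least $2/3$, the prediction that the VKF method makes with $r(N)$ hypotheses, whenever that prediction has probability at least $0.99$. Here $r(N)\ge1$ is any fixed polynomially bounded function.*

*The same holds for algorithms with an NP oracle, unless $\mathrm{BPP}^{\mathrm{NP}}=\mathrm{PSPACE}$.*

*Proof.* Consider large instances of Theorem 2. In case (1), the probability that a sampled intent lies in $o$ is bounded away from $1/2$, on the side given by the truth value of $\Psi$. A majority of repeated samples decides $\Psi$. In case (2), the quantity $1-(1-\operatorname{imp}(o))^{r(N)}$ tends to 1 for true formulas and to 0 for false ones. Both arguments remain valid with an oracle. □

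Inequality (10), with $a$ as a free parameter, already shows that the mean length of trajectories has no polynomial bound in general. We now show that it is also hard to estimate.

**Theorem 3.** *There is a constant $c>0$ such that approximating $\mathbb ET$ within a factor $2^{N^c}$ is PSPACE-hard, even for reduced contexts.*

*Proof.* Apply Proposition 1 with $k=\max(|\Psi|,20)$ outputs. Let $a'$ be the sum of $a_e+1$ over all moves of this system, and put $a=a'+h$.

Append a slowest cell $b$. Its move to 1 has exponent $a$ and is enabled exactly when all outputs equal 1. Its move to 0 is unconditional and has exponent $a+k$. The system remains $h$-separated. Let $K,Q,\mu$ be given by Theorem 1 with the least admissible $R$, and let $\hat K$ be given by Lemma 6.

*Suppose that $\Psi$ is false.* By (2), $\mu(U_{(b,1)})\le2\theta^{41k}$. Lemma 1 then gives $\mu(y_b=1)\le3\theta^{40k-2}\le1/4$.

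A step changes $b$ from 1 to 0 with probability at most $\theta^{a+k-1}$. By (M1), the stationary flow in the opposite direction obeys the same bound. Start one trace from $\mu$ and another from a configuration with $y_b=1$. Lemma 7 yields

$$\mathbb P[T(K)\le t]\le\tfrac14+2t\,\theta^{a+k-1}.$$

Taking $t=\lfloor\theta^{1-a-k}/8\rfloor$, we obtain

$$\mathbb ET(\hat K)\ge\mathbb ET(K)\ge\theta^{2-a-k}.\tag{11}$$

*Suppose that $\Psi$ is true.* Apply (2) to each output, with $C=\{y_b=0\}$, and then apply Lemma 1:

$$\tfrac12\mu(y_b=0)-k\theta^{41k}\le\mu(U_{(b,1)})\le2\theta^{k-2}.$$

Hence $\mu(y_b=0)\le\theta^{k-3}$. By (1), the flow into $\{y_b=0\}$ is at least $\theta^{a+k+1}/2$. By (M1), there is a configuration $y^*$ with $y^*_b=0$ from which $Q$ reaches $\{y_b=1\}$ in mean time at most $2\theta^{-a-4}$.

Choose one unconditional move for each cell other than $b$. Let $r_\sigma$ be the configuration in which these cells have the values set by the chosen moves and $b$ has value $\sigma$. From any configuration with $y_b=\sigma$, the chain reaches $r_\sigma$ within $n$ steps with probability at least $\theta^{a'}$, by changing one cell at a time.

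So the mean time until it reaches $r_\sigma$ or changes $b$ is at most $n\theta^{-a'}\le\theta^{-a'-1}$. The probability that $b$ changes first is at most $\theta^{a-1}\theta^{-a'-1}\le1/2$. Applying this to $y^*$ shows that the mean time from $r_0$ to $\{y_b=1\}$ is at most $4\theta^{-a-4}$.

From an arbitrary configuration, wait first for $r_0$ or $y_b=1$, then for $y_b=1$, and then for $r_1$ or $y_b=0$. This takes at most $6\theta^{-a-4}$ steps on average and ends at $r_1$ with probability at least $1/2$. Repeating it, the trace reaches $r_1$ in mean time at most $12\theta^{-a-4}$. By Theorem 1(3), the walk on $K$ reaches $r_1$ from any concept in a mean number of picks at most

$$R^{29}\bigl(1+12\theta^{-a-4}\bigr)\le\theta^{-a-5}.$$

To pass from hitting to coupling, we use a height function, as in [20]. Let $f\le R^4$ be the size of the extent. Shifting a sum of consecutive values of $f$ by $\tau$ steps changes it by at most $R^4\tau$. The strong Markov property at the hitting time of $r_1$ therefore gives, for every initial concept $Z$ and every $t$,

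$$\Bigl|\mathbb E_Z\sum_{i<t}f(X_i)-\mathbb E_{r_1}\sum_{i<t}f(X_i)\Bigr|\le R^4\theta^{-a-5}.$$

Until the walks from $\top$ and $\bot$ meet, their values of $f$ differ by at least 1. Letting $t\to\infty$, we get $\mathbb ET(K)\le2R^4\theta^{-a-5}$. Lemma 6 gives

$$\mathbb ET(\hat K)\le4R^4\theta^{-a-5}+18R^{44}\le\theta^{-a-6}.\tag{12}$$

The thresholds in (11) and (12) are computable in polynomial time, and their ratio is $\theta^{8-k}>4^k$. So an approximation of $\mathbb ET(\hat K)$ within a factor $2^k$ decides $\Psi$. Finally, $\hat K$ has $N\le k^{1/c}$ vertices for an absolute constant $c>0$. □

## 5. Conclusion

Random joins and meets with the irreducible elements of a concept lattice can evaluate quantified Boolean formulas. As a result, VKF prediction on arbitrary contexts is PSPACE-complete, and the mean running time of its sampler is PSPACE-hard to estimate.

This clarifies the role of dichotomization in [7]. Unless BPP = PSPACE, no polynomial-time transformation of contexts and test objects can always make the trajectories polynomially short while preserving the almost certain predictions of the original method.

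Our results concern the worst case, and we have not tried to optimize the constant $c$. It remains to determine which natural classes of lattices admit efficient prediction.
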